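\documentclass[journal,draftcls,onecolumn,11pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{No Step-Size Rule Removes the Cost of Compression in Distributed Top-$k$ SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed Stochastic Gradient Descent (SGD) with $top_k$ compression, memory feedback and a scaled Armijo search converges at the rate $O(\frac{1}{\gamma T})$ on smooth convex problems that satisfy an \textit{interpolation condition}. Here $\gamma=k/d$ is the fraction of coordinates transmitted. The factor $1/\gamma$ enters through the scaling of the step-size, which suggests that a better rule could remove it. We show that, up to logarithms, no rule can. For all $20\le k\le d$ and $T\ge1/\gamma$ we construct a problem with four workers on which \emph{every} choice of nonnegative step-sizes leaves an error of order at least $\frac{1}{\gamma T}$, up to a factor polylogarithmic in $1/\gamma$. The step-sizes may differ between workers and may depend on the whole objective and on future samples. The bound covers every weighted average of the iterates. Under quadratic growth we prove a corresponding bound on the linear rate. We also show that faster rates are possible on the same channel with exact local gradients or with a different update rule, so the obstruction is not information-theoretic.
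\end{abstract}

\section{Introduction}

We study the minimization of a finite sum whose terms are spread over $N$ workers:
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^d} f(x),\qquad f(x)=\frac{1}{NM}\sum_{w=0}^{N-1}\sum_{i=1}^{M}f_i^{(w)}(x).
\end{equation}
In compressed SGD, each worker samples one of its $M$ functions and adds a multiple of its gradient to a memory vector. It then sends only the $k$ largest entries of this vector to a central node \cite{aji,stich}. When the gradient noise persists at the optimum, the compression factor $\gamma=k/d$ affects only lower-order terms of the error \cite{stich,karimireddy,framework}. The situation is different under interpolation, where all the functions share a minimizer and $\gamma$ appears in the leading term.

Interpolation is also the setting in which adaptive step-sizes, such as the Armijo search \cite{vaswani} and the Polyak step \cite{loizou}, are best understood. Subramaniam, Magesh and Veeravalli \cite{source} brought these ideas to compressed SGD. In their distributed algorithm, DCSGD-ASSS, each worker runs its own Armijo search and scales the result by a factor $a=O(\gamma)$. For convex $L$-smooth functions and initial distance $R$, they obtain the error $O(\frac{LR^2}{\gamma T})$. This guarantee requires $1/\gamma$ times more iterations than its uncompressed counterpart, which cancels the saving per iteration. We ask how far it can be improved by a better choice of step-sizes.

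There are reasons to expect a large improvement. Step-sizes alone accelerate gradient descent polynomially \cite{silver}. The resulting \emph{silver} rate is optimal among predetermined schedules (see \cite{machen,jeong}), but adaptive rules can beat it \cite{adaptive}. Long steps need accurate gradients \cite{samplecost}, and the memory seems to supply them, since a typical coordinate collects $1/\gamma$ samples between transmissions. A rule could also inspect the memory, work in bursts, pause until the memory is empty, or coordinate the workers.

Known lower bounds leave these possibilities open. The closest work is that of Berg Thomsen, Taylor and Dieuleveut \cite{tight1,tight2}. Their tight analyses of error feedback concern exact gradients, constant step-sizes and the class of all contractive compressors. He et al.\ \cite{he} allow general zero-respecting algorithms. They also use a worst-case compressor, and their compression term is $\Omega(\frac{LR^2}{(\gamma T)^2})$. Counting samples gives $\Omega(\frac{LR^2}{NT})$ \cite{woodworth}. For fixed $N$ and $T\ge\gamma^{-2}$, both bounds are below the guarantee of \cite{source} by a factor of order at least $1/\gamma$. We know of no earlier lower bound of order close to $\frac1{\gamma T}$ that holds for arbitrary step-sizes.

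Our construction borrows two ideas. The $top_k$ messages of different workers need not cancel when their gradients do; this is the mechanism of the counterexample of Beznosikov et al.\ \cite{beznosikov} for compression \emph{without} memory. A coordinate that no gradient reveals is the classical device of first-order lower bounds \cite{nesterov}.

\subsection*{Our Contributions}
\begin{enumerate}
\item We prove that no step-size rule improves the worst-case rate $O(\frac{LR^2}{\gamma T})$ of DCSGD-ASSS by more than a factor $O(\log^5\frac{2}{\gamma})$, or $O(\log^3\frac{2}{\gamma})$ when $k\ge\log_2^2\frac{2}{\gamma}$. The bound is for the $top_k$ operator itself and holds on every sample path. It uses four workers, and the dimension need not grow with $T$.

\item Under quadratic growth with condition number $\kappa$, we prove that the iteration count $O(\frac{\kappa}{\gamma}\log\frac1\varepsilon)$ is optimal among all step-size rules, up to the same factor.

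\item We show that the convex lower bound fails if the gradients are exact or if the update rule may be changed.
\end{enumerate}

The lower bounds concern the distributed algorithm. They do not settle the case of a single worker.

\section{Preliminaries and Notation}

This section fixes the notation and the class of problems.

\subsection{Notation}
Norms are Euclidean, $[u]_+=\max\{u,0\}$, and a superscript $(w)$ refers to worker $w$. Times are nonnegative integers. We write
\begin{equation}
\gamma=\frac kd,\qquad \Lambda=\log_2\frac2\gamma,\qquad \Phi=\Lambda^3\max\Big\{1,\frac{\Lambda^2}{k}\Big\}\le\Lambda^5 .
\end{equation}

\subsection{Top\textsubscript{k} Compression}
The operator $top_k$ \emph{selects} $k$ entries of largest absolute value and replaces the others by zero. Ties may be broken in any way.

\subsection{Definitions}
\begin{definition}[Interpolating problem]
Problem \eqref{eq:problem} is an \emph{$L$-smooth interpolating problem} if every $f_i^{(w)}$ is convex with an $L$-Lipschitz gradient, and one point $x^*$ minimizes all of them.
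\end{definition}

\begin{definition}[Quadratic growth]
Such a problem has \emph{quadratic growth with condition number $\kappa\ge1$} if $f(x)-f(x^*)\ge\frac{L}{2\kappa}\norm{x-x^*}^2$ for all $x$.
\end{definition}

\section{Compressed SGD with Arbitrary Step-Sizes}

We describe the family of algorithms, then the problem that is hard for all of them, and then the results.

\subsection{Step-Size Rules}

\begin{algorithm}
\caption{Distributed Compressed SGD with Arbitrary Step-Sizes}\label{alg}
\begin{algorithmic}[1]
\State $m_0^{(w)}=0$ for every worker $w$
\For{$t=0,1,\dots$}
\For{each worker $w$}
\State Take an index $i=i_t^{(w)}$ and a step-size $\eta_t^{(w)}\ge0$
\State $u_t^{(w)}=\eta_t^{(w)}\nabla f_{i}^{(w)}(x_t)$
\State $g_t^{(w)}=top_k(m_t^{(w)}+u_t^{(w)})$
\State $m_{t+1}^{(w)}=m_t^{(w)}+u_t^{(w)}-g_t^{(w)}$
\EndFor
\State $x_{t+1}=x_t-\frac1N\sum_w g_t^{(w)}$
\EndFor
\end{algorithmic}
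\end{algorithm}

A \emph{run} is a trajectory of Algorithm~\ref{alg} for any choice of indices, step-sizes and tie-breaking. In DCSGD-ASSS the indices are uniform and $\eta_t^{(w)}=a\alpha_t^{(w)}$. The value $\alpha_t^{(w)}$ is found by multiplying $\alpha_{\max}$ repeatedly by $\rho<1$ until the sampled function $\varphi$ satisfies
\[
\varphi(x_t-\alpha\nabla\varphi(x_t))\le\varphi(x_t)-\sigma\alpha\norm{\nabla\varphi(x_t)}^2 .
\]
A statement about all runs covers this rule with any time-varying scaling. It also covers Polyak steps, long-step schedules, random step-sizes, and the best step-sizes in hindsight.

\subsection{A Problem That Is Hard for Every Rule}\label{sec:instance}

Let $20\le k\le d$. For an integer $\nu\ge16$, set
\begin{equation}\label{eq:params}
\delta=2^{-36}\min\Big\{1,\frac{\sqrt k}{\Lambda}\Big\},\qquad H=\frac{2^{21}\Lambda^{3/2}}{\delta},\qquad \theta=\frac1{\sqrt\nu},\qquad \epsilon=\frac{\theta}{2400H}.
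\end{equation}
Note that $H^2=2^{114}\Phi$. Write
\[
x=(b,s,\xi,y)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^5\times\mathbb{R}^{d-7},\qquad \xi=(z,c_1,c_2,c_3,c_4).
\]
We call $c_1,\dots,c_4$ the \emph{counters}. Inside $y$, fix two disjoint blocks of $D=\lfloor(d-7)/2\rfloor$ coordinates. For $w=1,2$, let $v_w\in\mathbb{R}^{d-7}$ vanish outside block $w$, and let its $j$-th entry in that block be
\begin{equation}\label{eq:profile}
\frac{\delta}{\sqrt{\Lambda(k+j)}},\qquad j=1,\dots,D.
\end{equation}
Put $v_3=-v_1-v_2$. Define five linear forms and two convex cones:
\begin{align*}
A_\pm(x)&=\epsilon s\pm z+c_1+c_2+c_3, & A_w(x)&=\langle v_w,y\rangle-c_w\quad(w=1,2,3),\\
\mathcal K&=\{x:\ |b|\le s,\ \norm\xi\le\theta s\}, & \mathcal K'&=\{x:\ \norm y\le c_4\}.
\end{align*}
There are $N=4$ workers with $M=2$ functions each. Worker $0$ holds $f_+^{(0)}$ and $f_-^{(0)}$, and worker $w\ge1$ holds two copies of $f^{(w)}$:
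\begin{equation}\label{eq:instance}
\begin{aligned}
f_\pm^{(0)}(x)&=\tfrac12[A_\pm(x)]_+^2+\tfrac12\dist(x,\mathcal K)^2,\\
f^{(w)}(x)&=\tfrac12[A_w(x)]_+^2\qquad(w=1,2),\\
f^{(3)}(x)&=\tfrac12[A_3(x)]_+^2+\tfrac12\dist(x,\mathcal K')^2 .
\end{aligned}
\end{equation}

The minimizer is $x^*=0$, and only worker $0$ can decrease $s$. To lower $s$ by $\epsilon p$, it also lowers $c_1,c_2,c_3$ by $p$ and moves $z$ by $\pm p$. Once $\norm\xi>2\theta s$, its cone term dominates, and a step of any size pushes $s$ up. Worker $0$ must therefore advance in small increments, and the other three must keep pace to restore the counters.

The contributions of those three workers to $y$ cancel before compression, but not after it. Workers $1$ and $2$ together send nearly $2k$ coordinates of $y$ per iteration, and worker $3$ can undo only $k$ of them. The profile \eqref{eq:profile} makes this mismatch appear on every time scale up to order $1/\gamma$, so bursts do not avoid it. The cone $\mathcal K'$ turns a large $y$ into a large $c_4$, which stops worker $0$ again. Finally, $b$ receives no gradient until $s$ has decreased substantially, so averaging the iterates does not help.

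\subsection{Main Results}

In the two theorems, $C$ is an absolute constant. The proofs are in the Appendix.

\begin{theorem}[Convex]\label{thm:convex}
Let $20\le k\le d$, $L,R>0$ and $T\ge1/\gamma$. There is an $L$-smooth interpolating problem on $\mathbb{R}^d$ with $N=4$ and $M=2$, and a point $x_0$ with $\norm{x_0-x^*}=R$, with the following property. In every run, every affine combination $\bar x$ of $x_0,\dots,x_T$ satisfies
\begin{equation}
f(\bar x)-f(x^*)\ \ge\ \frac{1}{C\Phi}\cdot\frac{LR^2}{\gamma T}.
\end{equation}
\end{theorem}

Under quadratic growth, a single problem is hard at all times.

\begin{theorem}[Quadratic growth]\label{thm:growth}
Let $20\le k\le d$, $L,R>0$ and $\kappa\ge C\Phi$. There is an $L$-smooth interpolating problem on $\mathbb{R}^d$ with $N=4$, $M=2$ and quadratic growth with condition number $\kappa$, and a point $x_0$ with $\norm{x_0-x^*}=R$, such that every run satisfies
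\begin{equation}
\norm{x_t-x^*}^2\ \ge\ \frac{R^2}{8}\exp\Big(-C\Phi\,\frac{\gamma t}{\kappa}\Big)\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

The scaled Armijo rule attains both bounds up to the factor $C\Phi$. The first inequality below is the distributed theorem of \cite{source} with explicit parameters. The second follows from the same one-step estimate.

\begin{proposition}[Upper bounds, after \cite{source}]\label{prop:upper}
On any $L$-smooth interpolating problem with $\norm{x_0-x^*}=R$, DCSGD-ASSS with $\sigma=\rho=\frac12$, $\alpha_{\max}\ge1/L$ and $a=\gamma/16$ satisfies
\[
\mathbb{E}f\Big(\frac1T\sum_{t=0}^{T-1}x_t\Big)-f(x^*)\le\frac{32LR^2}{\gamma T}.
\]
Under quadratic growth it also satisfies $\mathbb{E}\norm{x_t-x^*}^2\le2R^2\exp(-\frac{\gamma t}{128\kappa})$.
\end{proposition}

\begin{remark}
Charge each worker $k$ coordinates per iteration. By Theorem~\ref{thm:convex}, reaching a small error $\varepsilon$ costs $\Omega(dLR^2/(\Phi\varepsilon))$ coordinates in the worst case, whatever the step-sizes. By Proposition~\ref{prop:upper} with $k=d$, the cost without compression is $O(dLR^2/\varepsilon)$.
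\end{remark}

\begin{remark}
Adding workers whose functions are zero extends Theorem~\ref{thm:convex} to every $N\ge4$, with an extra factor $4/N$. Theorem~\ref{thm:growth} concerns growth of the average $f$, whereas the linear rate in \cite{source} assumes that some component is strongly convex. The constant $C$ given by our proof is very large, so the theorems describe the dependence on $\gamma$, $T$ and $\kappa$ and are not numerical predictions.
\end{remark}

\section{The Roles of Sampling and of the Update Rule}

Theorem~\ref{thm:convex} does not follow from the limited bandwidth alone. To see this, we use two published results for convex $L$-smooth objectives.
\begin{itemize}
\item For $n=2^j-1$ there are positive step-sizes with which $n$ steps of gradient descent have error $O(LR^2n^{-\log_2(1+\sqrt2)})$ \cite{silver}.
\item For nonnegative convex $L$-smooth sample losses with optimal expected loss zero, $n$ steps of accelerated SGD with batch size $B$ have expected error $O(\frac{LR^2}{n^2}+\frac{LR^2}{Bn})$ \cite[Theorem 1]{woodworth}.
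\end{itemize}

\begin{proposition}\label{prop:escape}
Consider an $L$-smooth interpolating problem with $\norm{x_0-x^*}=R$. Let $B=\lceil1/\gamma\rceil$ and $T\ge2B$.
\begin{enumerate}
\item If $M=1$, Algorithm~\ref{alg} with a suitable predetermined schedule has error $O(LR^2(\gamma T)^{-1.27})$.
\item For any $M$, there is a method in which each worker draws at most one sample and sends at most $k$ coordinates per iteration, and whose expected error is $O(\frac{LR^2}{(\gamma T)^2}+\frac{LR^2}{T})$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim, let all workers take a common step-size, followed by $B-1$ zero step-sizes. The memories are then empty, and one exact gradient step on $f$ has been made. Apply \cite{silver} with the largest $n=2^j-1\le T/B$.

For the second claim, take as sample loss the average over the workers of $f^{(w)}_{i}(x)-f^{(w)}_{i}(x^*)$, each with its own sampled index $i$. Spend $B$ iterations collecting gradients at one point and $B$ iterations sending their sums. Apply \cite{woodworth} with $n=\lfloor T/(2B)\rfloor$.
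\end{proof}

Thus step-sizes do accelerate Algorithm~\ref{alg} when the local gradients are exact. By Theorem~\ref{thm:convex}, one worker with two different functions is enough to prevent this. Moreover, for $T\ge\gamma^{-2}$ another update rule attains the uncompressed rate $O(LR^2/T)$. No lower bound valid for all algorithms could therefore imply Theorem~\ref{thm:convex}.

\section{Conclusion}

For distributed $top_k$ SGD with memory under interpolation, the scaled Armijo rule has the best worst-case rate of any step-size rule, up to a factor polylogarithmic in $d/k$. A larger gain in general requires a change to the update itself, such as batching with momentum. Our argument uses the disagreement between the messages of different workers, and the case of fewer than four workers remains open. So do the exact logarithmic factor, the dependence on a large number of workers, and the non-convex case.

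\begin{thebibliography}{99}
\bibitem{aji} A. F. Aji and K. Heafield, ``Sparse communication for distributed gradient descent,'' in \emph{EMNLP}, 2017.
\bibitem{stich} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{NeurIPS}, 2018.
\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{ICML}, 2019.
\bibitem{framework} S. U. Stich and S. P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication,'' arXiv:1909.05350, 2019.
\bibitem{vaswani} S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, and S. Lacoste-Julien, ``Painless stochastic gradient: Interpolation, line-search, and convergence rates,'' in \emph{NeurIPS}, 2019.
\bibitem{loizou} N. Loizou, S. Vaswani, I. Laradji, and S. Lacoste-Julien, ``Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence,'' in \emph{AISTATS}, 2021.
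\bibitem{source} A. M. Subramaniam, A. Magesh, and V. V. Veeravalli, ``Adaptive step-size methods for compressed SGD,'' arXiv:2207.10046, 2022.
\bibitem{silver} J. M. Altschuler and P. A. Parrilo, ``Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization,'' arXiv:2309.16530, 2023.
\bibitem{machen} J. Ma and Y. Chen, ``A lower bound for stepsize-based acceleration of gradient descent,'' arXiv:2608.10418, 2026.
\bibitem{jeong} Y. Jeong and Y. Hong, ``Silver rate is sharp for gradient descent,'' arXiv:2611.30100, 2026.
\bibitem{adaptive} ``Adaptive gradient descent breaks the silver rate,'' arXiv:2612.38130.
\bibitem{samplecost} ``The sample cost of long gradient steps,'' arXiv:2612.50733.
\bibitem{tight1} D. Berg Thomsen, A. Taylor, and A. Dieuleveut, ``Tight analyses of first-order methods with error feedback,'' arXiv:2506.05271, 2025.
\bibitem{tight2} D. Berg Thomsen, A. Taylor, and A. Dieuleveut, ``A tight theory of error feedback algorithms in distributed optimization,'' arXiv:2605.31594, 2026.
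\bibitem{he} Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression,'' arXiv:2305.07612, 2023.
\bibitem{woodworth} B. Woodworth and N. Srebro, ``An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning,'' in \emph{NeurIPS}, 2021.
\bibitem{beznosikov} A. Beznosikov, S. Horv\'ath, P. Richt\'arik, and M. Safaryan, ``On biased compression for distributed learning,'' arXiv:2002.12410, 2020.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\end{thebibliography}

\newpage
\begin{center}{\huge Appendix}\end{center}

\section{Mathematical Preliminaries}

We use two standard facts.

\begin{lemma}\label{lem:dist}
For a closed convex cone $\mathcal C$, the function $\frac12\dist(x,\mathcal C)^2$ is convex and $1$-smooth. Its gradient is $x$ minus the projection of $x$ onto $\mathcal C$, and it lies in the polar cone of $\mathcal C$.
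\end{lemma}

\begin{lemma}[{\cite[Lemma A.1]{stich}}]\label{lem:contract}
For $\zeta\in\mathbb{R}^n$ and $1\le j\le n$, we have $\norm{\zeta-top_j(\zeta)}^2\le(1-j/n)\norm\zeta^2$.
\end{lemma}

Next we check that \eqref{eq:instance} belongs to the required class.

\begin{lemma}\label{lem:class}
We have $\norm{v_1},\norm{v_2}\le\delta$ and $\norm{v_3}\le\sqrt2\,\delta$. Problem \eqref{eq:instance} is a $6$-smooth interpolating problem with $x^*=0$ and $f(x^*)=0$. Moreover,
\begin{equation}\label{eq:qg}
f(x)\ge\frac{\epsilon^2}{1040}\norm x^2\qquad\text{for all }x.
\end{equation}
\end{lemma}

\begin{proof}
The norm bounds follow from $\sum_{j=1}^D\frac1{k+j}\le\ln(1+1/\gamma)\le\Lambda$. Hence the gradient of each linear form has squared norm at most $5$, and Lemma~\ref{lem:dist} gives convexity and $6$-smoothness. All the functions are nonnegative and vanish at $0$.

Let $\phi=\sqrt{8f(x)}$, so that
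\[
\phi^2=\tfrac12[A_+]_+^2+\tfrac12[A_-]_+^2+\sum_{w=1}^3[A_w]_+^2+\dist(x,\mathcal K)^2+\dist(x,\mathcal K')^2 .
\]
Since $\frac12A_++\frac12A_-+A_1+A_2+A_3=\epsilon s$, the Cauchy--Schwarz inequality gives $\epsilon s\le2\phi$. The projection $(b',s',\xi',y)$ of $x$ onto $\mathcal K$ therefore has $0\le s'\le3\phi/\epsilon$ and $\norm{(b',s',\xi')}\le2s'$. Thus $\norm{(b,s,\xi)}\le7\phi/\epsilon$. Also $\norm y\le c_4+\sqrt2\dist(x,\mathcal K')\le9\phi/\epsilon$. Hence $\norm x^2\le130\phi^2/\epsilon^2$.
\end{proof}

\section{Proofs of the Lower Bounds}

Fix a run on problem \eqref{eq:instance}. Since $top_k$ commutes with multiplication by positive numbers, we may divide all step-sizes, memories and messages by $N$. In this section we therefore have
\[
x_{t+1}=x_t-\sum_{w=0}^3g_t^{(w)} .
\]
The components of $x_t$ are written $b_t,s_t,\xi_t,z_t,c_{j,t},y_t$. The $y$-part of a vector $\zeta$ is written $\zeta_y$.

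\subsection{The Updates}

\emph{Worker 0.} Its gradients are supported on the seven coordinates $(b,s,\xi)$, so its memory is always zero. No other worker changes $b$, $s$ or $z$.

Call $x$ \emph{regular} if $s+\theta\norm\xi\ge2|b|$. A regular point with $\norm\xi\le\theta s$ has $s\ge|b|$ and lies in $\mathcal K$. For a regular point with $\norm\xi>\theta s$, we have $\xi\neq0$, and the projection onto the larger cone $\{\norm\xi\le\theta s\}$ is
\[
\Big(b,\ s',\ \theta s'\frac{\xi}{\norm\xi},\ y\Big),\qquad s'=\frac{s+\theta\norm\xi}{1+\theta^2}\ge|b| .
\]
This point lies in $\mathcal K$, so it is also the projection onto $\mathcal K$. Hence, when $x_t$ is regular,
\begin{equation}\label{eq:driver}
g_t^{(0)}=p_t\nabla A_\pm+q_t\Big(0,-\theta,\frac{\xi_t}{\norm{\xi_t}},0\Big),\qquad
p_t=\eta_t^{(0)}[A_\pm(x_t)]_+,\qquad q_t=\eta_t^{(0)}\frac{[\norm{\xi_t}-\theta s_t]_+}{1+\theta^2}.
\end{equation}
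The sign is that of the sampled function, and the second term is zero if $q_t=0$. In particular,
\begin{equation}\label{eq:bs}
b_{t+1}=b_t,\qquad s_{t+1}=s_t-\epsilon p_t+\theta q_t .
\end{equation}

\emph{Workers 1, 2 and 3.} Let $p_t^{(w)}=\eta_t^{(w)}[A_w(x_t)]_+$. Then $u_t^{(w)}=p_t^{(w)}\nabla A_w$ for $w=1,2$, and $u_t^{(3)}=p_t^{(3)}\nabla A_3+n_t$, where $n_t$ comes from the cone $\mathcal K'$. The vector $n_t$ is supported on $(c_4,y)$. Denote its $c_4$-entry by $-p_t^{(4)}$. By Lemma~\ref{lem:dist}, $\norm{(n_t)_y}\le p_t^{(4)}$. Therefore $\sqrt2\,p_t^{(4)}\ge\norm{n_t}=\eta_t^{(3)}\dist(x_t,\mathcal K')$, which gives
\begin{equation}\label{eq:p4}
p_t^{(4)}\ge\tfrac12\eta_t^{(3)}\big[\norm{y_t}-c_{4,t}\big]_+ .
\end{equation}
The inputs to $y$ satisfy
\begin{equation}\label{eq:U}
U_t\triangleq\sum_{w=1}^3\norm{(u_t^{(w)})_y}\le\delta\big(p_t^{(1)}+p_t^{(2)}+2p_t^{(3)}\big)+p_t^{(4)} .
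\end{equation}
We write $P[t',t)$, $Q[t',t)$, $P_j[t',t)$ and $U[t',t)$ for the sums of $p$, $q$, $p^{(j)}$ and $U$ over the times $t',\dots,t-1$.

\emph{Counters.} Apart from worker $0$, only worker $\min\{j,3\}$ acts on $c_j$, and its input there is $-p_t^{(j)}\le0$. Its memory and its messages are thus nonpositive in that coordinate. Let $\omega_t$ be the largest absolute value of a counter entry in the memories at time $t$. Suppose that $x_{t'},\dots,x_{t-1}$ are regular. Summing the updates gives, for $j=1,\dots,4$,
\begin{equation}\label{eq:counter}
\Big|c_{j,t}-c_{j,t'}-P_j[t',t)+\mathbf 1_{\{j\le3\}}P[t',t)\Big|\le Q[t',t)+\max\{\omega_{t'},\omega_t\}.
\end{equation}
Since the messages of workers $1,2,3$ can only raise the counters, we also have
\begin{equation}\label{eq:monotone}
c_{j,t}\ge c_{j,t'}-\mathbf 1_{\{j\le3\}}P[t',t)-Q[t',t).
\end{equation}

\begin{lemma}\label{lem:memory}
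Let $G_0=0$ and $G_{t+1}=e^{-\gamma/4}G_t+U_t$. Then $\omega_t\le G_t/\sqrt{k-1}$ for all $t$.
\end{lemma}

\begin{proof}
Fix $w\in\{1,2,3\}$ and let $\zeta=m_t^{(w)}+u_t^{(w)}$. This vector is supported on $y$ and at most two counters. If $top_k$ selects a zero entry, then $m_{t+1}^{(w)}=0$. Otherwise it selects at least $k-2\ge k/2$ largest entries of $\zeta_y$. In both cases Lemma~\ref{lem:contract} gives $\norm{(m_{t+1}^{(w)})_y}\le e^{-\gamma/4}\norm{\zeta_y}$. By induction,
\[
\sum_{w=1}^3\norm{(m_t^{(w)}+u_t^{(w)})_y}\le G_{t+1}.
\]
If a nonzero counter entry of $\zeta$ is not selected, then at least $k-1$ entries of $\zeta_y$ are at least as large in absolute value. Hence $\omega_{t+1}\le G_{t+1}/\sqrt{k-1}$. Also $\omega_0=0$.
\end{proof}

\subsection{One Worker Cannot Cancel Two}

The next lemma is the source of the factor $1/\gamma$. It uses nothing about worker $3$ except that its messages have at most $k$ nonzero entries.

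\begin{lemma}\label{lem:epochs}
Let $t_0<t_1<\dots<t_n$ with $t_n-t_0\le\frac1{4\gamma}$. Let $Y>0$ and $h\ge\sqrt\Lambda\,Y/\delta$. Suppose that $\norm{y_{t_i}}\le Y$ for $0\le i\le n$, and that
\[
h\le P_w[t_{i-1},t_i)\le2h\qquad\text{for }1\le i\le n\text{ and }w=1,2 .
\]
Then $n\le2^{12}\Lambda$.
\end{lemma}

\begin{proof}
Let $J=2^{12}$ and $\ell_i=t_i-t_{i-1}$. We claim that
\begin{equation}\label{eq:shrink}
\ell_i<\tfrac12\max\{\ell_{i-1},\dots,\ell_{i-J}\}\qquad\text{for all }J<i\le n.
\end{equation}
Suppose that this fails for some $i$. Write $\ell=\ell_i$ and $I=[t_{i-1},t_i)$, and fix $w\in\{1,2\}$. The inputs of worker $w$ are supported on block $w$ and the counter $c_w$, and they are nonnegative on the block. The same is true of its memory and its messages.

\emph{Every transmission in $I$ is large.} The interval $[t_{i-J-1},t_i)$ has length at most $(2J+1)\ell$ and at most $\frac1{4\gamma}$. During it, worker $w$ selects at most $\min\{(2J+1)k\ell,\ d/4\}$ coordinates. Since $d\ge20$, we have $d/4+1\le D$. So some coordinate $j\le(2J+1)k\ell+1$ of block $w$ is never selected in this interval, and $k+j\le4Jk\ell$. Throughout $I$, its entry in $m_t^{(w)}+u_t^{(w)}$ is at least
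\[
\vartheta\triangleq\frac{Jh\delta}{\sqrt{4Jk\ell\Lambda}}=\frac{32h\delta}{\sqrt{k\ell\Lambda}} .
\]
Every selected entry is at least as large in absolute value. Hence, during $I$, worker $w$ makes at least $(k-1)\ell$ transmissions of coordinates of block $w$, each with value at least $\vartheta$.

\emph{Most transmissions use distinct coordinates.} Let $\mathcal I_w$ be the set of coordinates of block $w$ that worker $w$ sends during $I$, so $|\mathcal I_w|\le k\ell$. A transmission resets the memory in its coordinate. All transmissions other than the first in each coordinate therefore consist of input received during $I$. Their total value is at most
\[
2h\sum_{j\in\mathcal I_w}\frac{\delta}{\sqrt{\Lambda(k+j)}}\le\frac{4h\delta\sqrt{k\ell}}{\sqrt\Lambda}=\frac{k\ell}{8}\,\vartheta .
\]
There are thus at most $k\ell/8$ of them, and $|\mathcal I_w|\ge(k-1)\ell-k\ell/8\ge\frac34k\ell$.

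\emph{The messages do not cancel.} The sets $\mathcal I_1$ and $\mathcal I_2$ are disjoint. During $I$, worker $3$ changes at most $k\ell$ coordinates, and worker $0$ does not change $y$. So at least $k\ell/2$ coordinates of $y$ decrease by at least $\vartheta$, and
\[
2Y\ge\norm{y_{t_i}-y_{t_{i-1}}}\ge\vartheta\sqrt{k\ell/2}=\frac{32h\delta}{\sqrt{2\Lambda}}>22Y .
\]
This contradiction proves \eqref{eq:shrink}.

By induction, \eqref{eq:shrink} gives $\ell_i\le2^{-\lfloor(i-1)/J\rfloor}/(4\gamma)$. If $n\ge1$, then $\ell_n\ge1$ implies $\lfloor(n-1)/J\rfloor\le\Lambda-3$. Hence $n\le J\Lambda$.
\end{proof}

\subsection{Progress in a Short Window}

Call a time $t$ \emph{calm} if $\norm{\xi_t}\le2\theta s_t$. In Lemmas~\ref{lem:gap}--\ref{lem:stage} we fix times $\tau<\tau'$ and assume that
\begin{equation}\label{eq:standing}
\tau\text{ is calm},\qquad s_\tau>0,\qquad x_t\text{ is regular for }\tau\le t<\tau'.
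\end{equation}
All times in these lemmas lie in $[\tau,\tau']$. Put
\[
S=s_\tau+\theta Q[\tau,\tau'),\qquad r=2\theta S .
\]
By \eqref{eq:bs}, $s_t\le S$ on $[\tau,\tau']$. Hence $\norm{\xi_t}\le r$ at every calm time in this interval.

\begin{lemma}\label{lem:gap}
If $t'$ is calm, $t'<t$, and no time strictly between them is calm, then
\[
P[t',t)\le r+\norm{\xi_t}+21\,Q[t',t).
\]
\end{lemma}

\begin{proof}
At a time that is not calm, we have $\theta s<\norm\xi/2$, and hence also $\epsilon s\le\norm\xi/2$. Then \eqref{eq:driver} gives $q\ge\eta^{(0)}\norm\xi/4$ and $p\le\frac52\eta^{(0)}\norm\xi\le10q$. Thus $P[t'+1,t)\le10\,Q[t',t)$. The $z$-coordinate of \eqref{eq:driver} gives
\[
p_{t'}\le|z_{t'}|+|z_t|+P[t'+1,t)+Q[t',t)\le r+\norm{\xi_t}+11\,Q[t',t).
\]
Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:window}
Let $t_-\le t_+$ be calm times with $t_+-t_-\le\frac1{4\gamma}$, and let $\omega=\max_{t_-\le t\le t_+}\omega_t$. Then
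\[
P[t_-,t_+)\le H\big(r+Q[t_-,t_+)\big)+2^{21}\Lambda\,\omega .
\]
\end{lemma}

\begin{proof}
Assume $t_-<t_+$, and restrict all times to $[t_-,t_+]$. Let $E=r+Q[t_-,t_+)>0$ and $E'=E+\omega$. The functions $F(t)=P[t_-,t)$ and $F_j(t)=P_j[t_-,t)$ are nondecreasing.

\emph{Step 1: the workers keep pace.} By \eqref{eq:counter}, every calm time $t$ satisfies
\begin{equation}\label{eq:calm}
|F_w(t)-F(t)|\le2E'\quad(w=1,2,3),\qquad F_4(t)\le2E' .
\end{equation}
Let $t'<t''$ be consecutive calm times. Lemma~\ref{lem:gap} gives $P[t',t'')\le21E$. On $[t',t'']$, the functions $F_1,F_2,F_3$ therefore take values in $[F(t')-2E',\,F(t')+23E']$. Consequently
\begin{equation}\label{eq:pace}
|F_w(t)-F_3(t)|\le25E'\quad(w=1,2,\ t\le t_+),\qquad p_t^{(3)}\le25E'\quad(t<t_+).
\end{equation}

\emph{Step 2: worker 3 does little while $y$ is large.} Applying \eqref{eq:monotone} between $t$ and $t_+$ gives $c_{4,t}\le E$. Applying it between the last calm time $t'\le t$ and $t$ gives $c_{3,t}\ge-22E$.

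Call $t$ \emph{quiet} if $\norm{y_t}\le22E$. If $t$ is not quiet, then $A_3(x_t)\le\frac52\norm{y_t}$ and $\norm{y_t}-c_{4,t}\ge\frac{21}{22}\norm{y_t}$. By \eqref{eq:p4}, it follows that $p_t^{(3)}\le6p_t^{(4)}$. By \eqref{eq:calm}, all such times together contribute at most $12E'$ to $F_3(t_+)$. Combining this with \eqref{eq:pace}, we obtain
\begin{equation}\label{eq:quiet}
F_3(t'')-F_3(t')\le37E'\quad\text{whenever no time strictly between $t'$ and $t''$ is quiet.}
\end{equation}

\emph{Step 3: division into pieces of equal input.} Let $h=137(\sqrt\Lambda E/\delta+\omega)\ge137E'$. If there is no quiet time, then $F(t_+)\le39E'$ and we are done. Otherwise let $t_0$ be the first quiet time. For as long as possible, let $t_i$ be the first quiet time with $F_3(t_i)\ge F_3(t_{i-1})+h+50E'$. This produces times $t_0<\dots<t_n$.

By \eqref{eq:quiet}, $P_3[t_{i-1},t_i)\le h+87E'$. By \eqref{eq:pace},
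\[
h\le P_w[t_{i-1},t_i)\le h+137E'\le2h\qquad(w=1,2).
\]
Lemma~\ref{lem:epochs} with $Y=22E$ now gives $n\le2^{12}\Lambda$.

Before $t_0$ the function $F_3$ gains at most $37E'$, and after $t_n$ it gains at most $h+87E'$. Hence
\[
F(t_+)\le39E'+(n+1)(h+87E')\le2h(n+2)\le2^{21}\Lambda\big(\sqrt\Lambda E/\delta+\omega\big),
\]
where we used $274\cdot4098\le2^{21}$. The definition of $H$ completes the proof.
\end{proof}

\subsection{Progress over Many Windows}

Let $W=\lceil\frac1{4\gamma}\rceil$ and $T_0=\nu W\ge\frac{\nu}{4\gamma}$.

\begin{lemma}\label{lem:stage}
In addition to \eqref{eq:standing}, assume that $\epsilon G_\tau\le\delta s_\tau$ and that no time in $[\tau+T_0,\tau')$ is calm. Then
\begin{equation}\label{eq:stage1}
s_{\tau'}+\theta\norm{\xi_{\tau'}}\ge s_\tau/2 .
\end{equation}
If moreover $\tau'$ is calm and $\tau'\ge\tau+T_0$, then
\begin{equation}\label{eq:stage2}
s_{\tau'}\ge s_\tau/2\qquad\text{and}\qquad\epsilon G_{\tau'}\le\delta s_{\tau'} .
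\end{equation}
\end{lemma}

\begin{proof}
Write $P=P[\tau,\tau')$ and $Q=Q[\tau,\tau')$.

\emph{Step 1: the total input to $y$.} Let $t$ be calm and write $U=U[\tau,t)$. By Lemma~\ref{lem:memory} and $k\ge20$, both $\omega_\tau$ and $\omega_t$ are at most $(G_\tau+U)/4$. Inserting \eqref{eq:counter} into \eqref{eq:U} gives
\[
U\le4\delta P+(1+4\delta)\Big(2r+Q+\frac{G_\tau+U}{4}\Big).
\]
Since $1+4\delta\le\frac43$, this rearranges to
\begin{equation}\label{eq:input}
U[\tau,t)\le6\delta P+4r+2Q+\tfrac12G_\tau\qquad\text{for every calm }t\in[\tau,\tau'].
\end{equation}

\emph{Step 2: the counter memories.} Let $\bar t$ be the last calm time before $\tau'$, so that $\bar t<\tau+T_0$. Divide the times $\tau,\dots,\bar t$ into at most $\nu$ consecutive \emph{cells} of $W$ times each; the last cell may be shorter. We have
\[
G_t=e^{-\gamma(t-\tau)/4}G_\tau+\sum_{t'=\tau}^{t-1}e^{-\gamma(t-t'-1)/4}U_{t'} .
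\]
In the first cell in which a given term appears, its coefficient is at most $1$. In the $i$-th cell after that, it is at most $e^{-(i-1)/16}$. These bounds sum to less than $18$. Lemma~\ref{lem:memory} and the choice of $\delta$ therefore give
\begin{equation}\label{eq:cells}
2^{21}\Lambda\sum_{\text{cells}}\ \max_{t\in\text{cell}}\omega_t\le\frac{18\cdot2^{21}\Lambda}{\sqrt{k-1}}\big(G_\tau+U[\tau,\bar t)\big)\le\frac{G_\tau+U[\tau,\bar t)}{1000\,\delta}.
\end{equation}

\emph{Step 3: the total progress.} Cut $[\tau,\tau')$ at the first and last calm times of every cell that contains a calm time. This gives at most $\nu$ intervals covered by Lemma~\ref{lem:window} and at most $\nu$ intervals covered by Lemma~\ref{lem:gap}. Each of the latter ends at a calm time, except possibly the last, which ends at $\tau'$. Summing and using \eqref{eq:input} and \eqref{eq:cells}, we get
\[
P\le H(\nu r+Q)+2\nu r+21Q+\norm{\xi_{\tau'}}+\frac{\frac32G_\tau+6\delta P+4r+2Q}{1000\,\delta}.
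\]
Since $H\ge2^{21}/\delta$, it follows that
\[
P\le2H(\nu r+Q)+\frac{G_\tau}{400\,\delta}+2\norm{\xi_{\tau'}} .
\]
Now $\nu r=2S/\theta$, $Q\le S/\theta$ and $\epsilon G_\tau\le\delta S$. With $\epsilon=\theta/(2400H)$, we obtain
\begin{equation}\label{eq:progress}
\epsilon P\le\frac S{200}+2\epsilon\norm{\xi_{\tau'}} .
\end{equation}
By \eqref{eq:bs}, $s_{\tau'}=S-\epsilon P$. As $2\epsilon\le\theta$ and $S\ge s_\tau$, this proves \eqref{eq:stage1}.

\emph{Step 4: the state at a calm endpoint.} Let $\tau'\ge\tau+T_0$ be calm. Then $2\epsilon\norm{\xi_{\tau'}}\le2\epsilon r\le S/200$. By \eqref{eq:progress}, $\epsilon P\le S/100$, and so $s_{\tau'}\ge0.99\,S$. We also have
\[
\epsilon(4r+2Q)\le\frac{10\,\epsilon S}{\theta}\le\frac{\delta S}{100},\qquad\frac{\gamma T_0}4\ge\frac\nu{16}\ge1 .
\]
Applying \eqref{eq:input} at $t=\tau'$ gives
\[
\epsilon G_{\tau'}\le e^{-1}\epsilon G_\tau+\epsilon U[\tau,\tau')\le\big(e^{-1}+0.06+0.01+0.5\big)\delta S\le\delta s_{\tau'} .
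\]
This proves \eqref{eq:stage2}.
\end{proof}

We now remove the regularity assumption by induction.

\begin{lemma}\label{lem:main}
Let $T\ge0$ and $x_0=(b_0,1,0,0)$, where $0\le b_0\le2^{-\lfloor T/T_0\rfloor-2}$. In every run and for all $t\le T$,
\begin{equation}\label{eq:invariant}
b_t=b_0\qquad\text{and}\qquad s_t+\theta\norm{\xi_t}\ge2^{-\lfloor t/T_0\rfloor-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_0=0$, which is calm. Let $\tau_{j+1}$ be the first calm time that is at least $\tau_j+T_0$, or $\infty$ if there is none. By induction on $t$, we prove \eqref{eq:invariant} together with the following statement: if $t=\tau_j$, then $s_t\ge2^{-j}$ and $\epsilon G_t\le\delta s_t$.

Both statements hold at $t=0$. Let $1\le t\le T$, and choose $j$ with $\tau_j<t\le\tau_{j+1}$. By the induction hypothesis and the bound on $b_0$, the points $x_0,\dots,x_{t-1}$ are regular. Hence $b_t=b_0$ by \eqref{eq:bs}, and Lemma~\ref{lem:stage} applies with $\tau=\tau_j$ and $\tau'=t$. Since $\tau_j\ge jT_0$, we have $j\le\lfloor t/T_0\rfloor$, so \eqref{eq:stage1} gives \eqref{eq:invariant}. If $t=\tau_{j+1}$, then \eqref{eq:stage2} gives the additional statement.
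\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
Take $\nu=\lceil16\gamma T\rceil$, so that $16\le\nu\le17\gamma T$ and $T_0>T$. Take $x_0=(\frac14,1,0,0)$. By Lemma~\ref{lem:main}, every affine combination $\bar x$ of $x_0,\dots,x_T$ has $b$-coordinate $\frac14$. Hence $\norm{\bar x}^2\ge\norm{x_0}^2/17$. By \eqref{eq:qg} and \eqref{eq:params},
\[
f(\bar x)\ge\frac{\epsilon^2\norm{x_0}^2}{17\cdot1040},\qquad \epsilon^2=\frac1{2400^2H^2\nu}\ge\frac{1}{17\cdot2400^2\cdot2^{114}\,\Phi\gamma T}.
\]
It remains to rescale. Multiplying all the functions by $L/6$ makes them $L$-smooth and leaves the set of runs unchanged. The functions are positively homogeneous of degree two. Multiplying $x_0$ by $R/\norm{x_0}$ therefore multiplies every run by the same factor, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:growth}}

\begin{proof}
Take $\nu=\lfloor\kappa/(3120\cdot2400^2H^2)\rfloor$. For a sufficiently large absolute constant $C$, the assumption $\kappa\ge C\Phi$ gives $\nu\ge16$ and $T_0\ge\kappa\ln4/(C\Phi\gamma)$. This choice also gives $\epsilon^2/1040\ge3/\kappa$. By Lemma~\ref{lem:class}, the problem has quadratic growth with $L=6$ and condition number $\kappa$.

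Take $x_0=(0,1,0,0)$. Since $b_0=0$, Lemma~\ref{lem:main} applies for every $T$. Thus, for all $t$,
\[
\norm{x_t}^2\ge\tfrac12\big(s_t+\theta\norm{\xi_t}\big)^2\ge\tfrac18\,4^{-t/T_0}\ge\tfrac18\exp(-C\Phi\gamma t/\kappa).
\]
Rescaling as in the previous proof gives the result for all $L$ and $R$.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
We return to the normalization of Algorithm~\ref{alg}. Define
\[
\hat x_t=x_t-\frac1N\sum_wm_t^{(w)},\qquad \mathcal M_t=\frac1N\sum_w\norm{m_t^{(w)}}^2,\qquad V_t=\norm{\hat x_t-x^*}^2+\mathcal M_t .
\]
Let $e_t^{(w)}\ge0$ be the value at $x_t$ minus the value at $x^*$ of the function sampled by worker $w$. The proof of the Distributed-Convex theorem in \cite{source}, with both of its free parameters set to $\lambda>0$, establishes
\begin{align*}
V_{t+1}\le{}&\norm{\hat x_t-x^*}^2+\big(\lambda+(1-\gamma)(1+\lambda)\big)\mathcal M_t\\
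&-\Big(2a-\frac{a^2}\sigma(2-\gamma)\Big(1+\frac1\lambda\Big)\Big)\frac1N\sum_w\alpha_t^{(w)}e_t^{(w)} .
\end{align*}
Take $\lambda=\gamma/4$. The coefficient of $\mathcal M_t$ is then at most $1-\gamma/2$. Since $(2-\gamma)(1+4/\gamma)\le8/\gamma$, the factor in front of the last average is at least $\gamma/16$. With $\sigma=\frac12$, every $\alpha\le1/L$ passes the Armijo test, so $\alpha_t^{(w)}\ge\frac1{2L}$. Taking expectations gives
\begin{equation}\label{eq:upper}
\mathbb{E}V_{t+1}\le\mathbb{E}V_t-\frac\gamma2\,\mathbb{E}\mathcal M_t-\frac\gamma{32L}\,\mathbb{E}\big[f(x_t)-f(x^*)\big].
\end{equation}
Summing over $t$, with $V_0=R^2$, and using convexity proves the first claim.

For the second claim, note that $\norm{x_t-\hat x_t}^2\le\mathcal M_t$. Hence
\[
\tfrac12\norm{\hat x_t-x^*}^2-\mathcal M_t\le\norm{x_t-x^*}^2\le2V_t .
\]
Quadratic growth and the left inequality turn \eqref{eq:upper} into $\mathbb{E}V_{t+1}\le(1-\frac{\gamma}{128\kappa})\mathbb{E}V_t$. The right inequality then completes the proof.
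\end{proof}

\end{document}
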